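\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\AP}{\mathtt{AP}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\AC}{\mathtt{AC}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\lab}{\mathtt{label}}
\newcommand{\won}{\mathtt{won}}
\newcommand{\draw}{\mathtt{draw}}
\newcommand{\cand}{\mathtt{cand}}
\newcommand{\pick}{\mathtt{pick}}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\CL}{\mathsf{CL}}
\newcommand{\MCL}{\mathsf{MCL}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\can}[1]{\langle #1\rangle}

\title{A short completeness proof for coalition logics with seriality,
independence of agents, or determinism}
\author{Claude}
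\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\setlength{\parskip}{0.5em}

\begin{abstract}
\noindent Keeping or dropping seriality, independence of agents, and determinism
in the semantics of Coalition Logic gives eight logics over a finite set of
agents. Li and Ju axiomatized them and proved completeness by a reduction on
modal depth. We give a shorter proof by a canonical model. Neither the
definition of the model nor its truth lemma distinguishes among the eight
logics, and each of the three optional axioms gives the model the corresponding
property in a few lines. With infinite sets of actions allowed, as in Li and
Ju's semantics, the proof yields strong completeness. A small modification gives
finite countermodels for single formulas.

\medskip
\noindent\textbf{Keywords:} coalition logics, general concurrent game models,
canonical models, strong completeness
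\end{abstract}

\section{Introduction}

\subsection{Coalition Logic and seven weaker logics}

Pauly's Coalition Logic $\CL$ \cite{Pau02} describes what groups of agents can
achieve in one step. Its formula $\can{C}\phi$ says that the coalition $C$ can
act so that $\phi$ holds next, whatever the other agents do. In its models,
coalitions can always act (\emph{seriality}), available actions of disjoint
coalitions can be performed together (\emph{independence of agents}), and the
actions of all agents settle the next state (\emph{determinism}).

Li and Ju \cite{LJ24a} removed these three assumptions and obtained Minimal
Coalition Logic $\MCL$. In \cite{LJ24b}, they proved that, for each of the eight
sets $\X$ of assumptions, adding one axiom scheme to $\MCL$ for each member of
$\X$ gives a sound and complete system.

Their proof puts formulas into a normal form and reduces the validity of a
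clause to the validity of formulas of smaller modal depth. For this, it selects
certain \emph{neat} sets of indices, builds a \emph{blueprint} from them, and
realizes the blueprint by gluing models together. Neatness depends on seriality
and independence, and the blueprint has two definitions, according to
determinism. A derivability lemma with eight cases then reverses the reduction.

\subsection{Our work}

We prove the same theorem with a canonical model, whose states are the maximal
consistent sets and whose agents vote for formulas. The simplification comes
from letting the state, rather than $\X$, make two decisions. An action profile
is available exactly when no coalition wins more by its votes than the state
says it can achieve. The outcomes of the profile are cut down to one selected
state when the current state says that the grand coalition can achieve every
formula in the selected one.

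With these two rules, the truth lemma uses only the axioms of $\MCL$. The three
optional axioms are then treated one at a time, so their combinations never have
to be considered. There are no normal forms, neat sets, blueprints, glued
models, or derivability lemma. Only the basic propositional facts about
consequence and maximal consistent sets are used without proof. We also obtain
strong completeness, whereas the theorem in \cite{LJ24b} concerns valid
formulas.

Pauly \cite{Pau02} treated $\CL$ by a canonical neighborhood model and a
representation theorem that turns neighborhoods into games; Goranko, Jamroga,
and Turrini \cite{GJT13} corrected that theorem. Chen, Ju, and {\AA}gotnes
proved representation theorems for the enforceable sets of all eight classes
with two agents \cite{CJA26a}, and of the four classes that do not assume
independence with finitely many agents \cite{CJA26b}. We do not pass through
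neighborhoods.

Two devices in our model are borrowed. Agents vote for goals, and a sum of their
choices settles what the votes leave open. Versions of both occur in Pauly's
representation theorem, in the completeness proof for Alternating-time Temporal
Logic by Goranko and van Drimmelen \cite{GD06}, and in the work of Enqvist and
Goranko \cite{EG20}. In \cite{LJ24b}, they are the functions $\mathtt{support}$
and $\mathtt{impeach}$, and the idea of letting the agents outside a coalition
abstain is used there too.

Naumov and Tao \cite{NT17} used votes for formulas directly in a canonical
transition system, for an epistemic logic of strategies. In their systems, every
profile is available and determinism is not required. What we add to these ideas
is the pair of rules above, which makes one construction serve all eight logics.

Section~\ref{sec:logics} recalls the logics, Section~\ref{sec:completeness}
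proves their completeness, and Section~\ref{sec:further} raises a question about
other extensions of $\MCL$.

\section{The eight coalition logics}\label{sec:logics}

The definitions in this section are those of \cite{LJ24b}.

\subsection{Models and their three properties}

Fix a finite set $\AG$ of agents and a countable set $\AP$ of atoms. A
\textbf{coalition} is a subset of $\AG$. Given a set $\AC$ of actions, a
\textbf{joint action} of a coalition $C$ is a function $\sigma_C:C\to\AC$. A
\textbf{profile} is a joint action of $\AG$. We write $\sigma,\tau$ for profiles
and $\sigma|_C$ for the restriction of $\sigma$ to $C$.

\begin{definition}[General concurrent game models]
A \textbf{model} is a tuple $M=(\ST,\AC,\out,\lab)$, where $\ST$ and $\AC$ are
nonempty sets of states and actions,
$\out:\ST\times\AC^{\AG}\to\mathcal P(\ST)$, and $\lab:\ST\to\mathcal P(\AP)$.

A state $t$ is an \textbf{outcome} of $\sigma_C$ at $s$ if $t\in\out(s,\sigma)$
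for some profile $\sigma$ extending $\sigma_C$. A joint action is
\textbf{available} at $s$ if it has an outcome at $s$.
\end{definition}

\begin{definition}[Three properties]
A model is
\begin{itemize}
\item \textbf{serial} ($\mathsf S$) if, at each state, each coalition has an
available joint action;
\item \textbf{independent} ($\mathsf I$) if, at each state,
$\sigma_C\cup\sigma_D$ is available whenever $\sigma_C$ and $\sigma_D$ are
available and $C\cap D=\emptyset$;
\item \textbf{deterministic} ($\mathsf D$) if, at each state, each available
profile has exactly one outcome.
\end{itemize}
For $\X\subseteq\{\mathsf S,\mathsf I,\mathsf D\}$, an \textbf{$\X$-model} is a
model with all the properties in $\X$.
\end{definition}

\subsection{Language and semantics}

\begin{definition}[Formulas and truth]
The set $\Phi$ of formulas is generated by
\[
\phi::=\top\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid\can{C}\phi
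\qquad(p\in\AP,\ C\subseteq\AG),
\]
with the usual abbreviations $\bot,\vee,\to$. We put $M,s\Vdash p$ iff
$p\in\lab(s)$, interpret $\top,\neg,\wedge$ classically, and put
$M,s\Vdash\can{C}\phi$ iff $C$ has a joint action available at $s$ all of whose
outcomes at $s$ satisfy $\phi$.
\end{definition}

We write $\Gamma\models_\X\phi$ if, in every $\X$-model, every state satisfying
all of $\Gamma$ satisfies $\phi$. When this holds for $\Gamma=\emptyset$, the
formula $\phi$ is \textbf{$\X$-valid}.

\subsection{Axiomatic systems}

\begin{definition}[The system $\MCL+\X$]
The axioms are the propositional tautologies and the following schemes:
\[
\begin{array}{lll}
\mathtt{NAAA} & \neg\can{C}\bot & \\[2pt]
\mathtt{MG} & \can{\emptyset}(\phi\to\psi)\to(\can{C}\phi\to\can{C}\psi) & \\[2pt]
\mathtt{MC} & \can{C}\phi\to\can{D}\phi,\text{ for }C\subseteq D & \\[2pt]
\mathtt{Ser} & \can{C}\top & \text{if }\mathsf S\in\X\\[2pt]
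\mathtt{IA} & (\can{C}\phi\wedge\can{D}\psi)\to\can{C\cup D}(\phi\wedge\psi),
  \text{ for }C\cap D=\emptyset & \text{if }\mathsf I\in\X\\[2pt]
\mathtt{Det} & \can{C}(\phi\vee\psi)\to(\can{C}\phi\vee\can{\AG}\psi)
  & \text{if }\mathsf D\in\X.
\end{array}
\]
The rules are modus ponens and conditional necessitation $\mathtt{CN}$: from
$\phi$, infer $\can{C}\psi\to\can{\emptyset}\phi$.
\end{definition}

\begin{fact}[Soundness]\label{fact:sound}
Every theorem of $\MCL+\X$ is $\X$-valid.
\end{fact}

\begin{proof}
Extending a joint action can only shrink its set of outcomes. This gives
$\mathtt{MG}$, since every joint action extends the empty one, and it gives
$\mathtt{IA}$ in independent models. It also gives $\mathtt{MC}$: an available
$\sigma_C$ extends to an available profile $\sigma$, and then $\sigma|_D$ is an
available extension of $\sigma_C$. The scheme $\mathtt{NAAA}$ holds because
available joint actions have outcomes, and $\mathtt{Ser}$ holds in serial models
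by definition.

For $\mathtt{Det}$, let $\sigma_C$ witness $\can{C}(\phi\vee\psi)$ in a
deterministic model. If it does not witness $\can{C}\phi$, one of its outcomes
satisfies $\psi$. That state is the only outcome of some profile, which
witnesses $\can{\AG}\psi$.

Finally, wherever $\can{C}\psi$ holds, the empty joint action is available, and
a valid formula holds at all its outcomes. So $\mathtt{CN}$ preserves validity,
as does modus ponens.
\end{proof}

\section{Completeness of the eight logics}\label{sec:completeness}

\subsection{Our approach: a canonical model}

Fix $\X$. We build an $\X$-model in which every maximal consistent set $s$
satisfies exactly its own members. If $\can{C}\psi\in s$, the members of $C$
will ensure $\psi$ by all voting for it. If $\can{C}\psi\notin s$, no available
joint action of $C$ will win formulas that imply $\psi$. The other agents, if
there are any, will then abstain and steer the outcome to a state without
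$\psi$.

Let $\Cn(\Delta)$ be the least set that contains $\Delta$ and the theorems of
$\MCL+\X$ and is closed under modus ponens. The set $\Delta$ is
\textbf{consistent} if $\bot\notin\Cn(\Delta)$. From now on, $\ST$ is the set of
maximal consistent sets. We use three standard facts of propositional logic.
\begin{itemize}
\item \emph{Deduction theorem}: if $\psi\in\Cn(\Delta\cup\{\phi\})$, then
$\phi\to\psi\in\Cn(\Delta)$.
\item \emph{Lindenbaum's lemma}: if $\psi\notin\Cn(\Delta)$, then some $t\in\ST$
has $\Delta\subseteq t$ and $\psi\notin t$.
\item For $s\in\ST$, we have $\Cn(s)=s$, and membership in $s$ respects
$\top,\neg,\wedge$.
\end{itemize}
A single state with a single action leading back to it is an $\X$-model. So
$\bot$ is not a theorem, and $\ST\neq\emptyset$.

\subsection{A securing lemma}

For $s\in\ST$, put $s_C=\{\phi\mid\can{C}\phi\in s\}$. By $\mathtt{NAAA}$ and
$\mathtt{MC}$,
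\begin{equation}\label{eq:basic}
\bot\notin s_C,\qquad\text{and}\qquad s_C\subseteq s_D\ \text{ whenever }C\subseteq D.
\end{equation}

\begin{definition}[Securing]
A coalition $C$ \textbf{secures} a set $\Delta$ of formulas at $s$ if
$\Cn(\Delta)\subseteq s_C$.
\end{definition}

\begin{lemma}[Securing]\label{lem:secure}
Suppose $\phi\in s_C$. Then, at $s$,
\begin{enumerate}
\item[(a)] every coalition secures $s_\emptyset$;
\item[(b)] $C$ secures $s_\emptyset\cup\{\phi\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\can{C}\phi\in s$, the rule $\mathtt{CN}$ puts every theorem in
$s_\emptyset$. By $\mathtt{MG}$ for the empty coalition, $s_\emptyset$ is closed
under modus ponens. Hence $\Cn(s_\emptyset)=s_\emptyset$, and (a) follows from
\eqref{eq:basic}.

If $\psi\in\Cn(s_\emptyset\cup\{\phi\})$, then
$\phi\to\psi\in\Cn(s_\emptyset)=s_\emptyset$, so $\psi\in s_C$ by $\mathtt{MG}$.
This proves (b).
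\end{proof}

\subsection{The canonical model}

Let $\AC=\Phi\times\mathcal P(\Phi)$. An agent playing $(\phi,\Theta)$
\textbf{votes} for $\phi$ and submits the \textbf{ticket} $\Theta$. Let
$\draw(\sigma)$ be the sum of the agents' tickets in the abelian group
$(\mathcal P(\Phi),\triangle)$, where $\triangle$ is symmetric difference. Once
the other tickets are fixed, any one agent can give $\draw(\sigma)$ any value.

\begin{definition}[Won formulas and credible profiles]
The set of formulas \textbf{won} by a joint action $\sigma_C$ at $s$ is
\[
\won(s,\sigma_C)=\{\phi\in\Phi\mid\phi\in s_B,\text{ where }
B=\{a\in C\mid a\text{ votes for }\phi\text{ in }\sigma_C\}\}.
\]
A profile $\sigma$ is \textbf{credible} at $s$ if every coalition $C$ secures
$\won(s,\sigma|_C)$ at $s$.
\end{definition}

A formula that receives no vote is won iff it is in $s_\emptyset$. By
\eqref{eq:basic}, the members of $s_\emptyset$ are always won and $\bot$ is
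never won. Thus a vote for $\bot$ is an abstention.

\begin{example}[Credibility]
Suppose $s$ contains $\can{\{a\}}p$ and $\can{\{b\}}q$, but not
$\can{\{a,b\}}(p\wedge q)$, where $a\neq b$. If $a$ votes for $p$ and $b$ for
$q$, they win both formulas, although they do not secure $\{p,q\}$. No profile
with these two votes is credible at $s$. This is how independence can fail in
the model below.
\end{example}

Let $\sigma$ be credible at $s$. Its set of \textbf{candidates} is
\[
\cand(s,\sigma)=\{t\in\ST\mid\won(s,\sigma)\subseteq t\}.
\]
This set is nonempty by Lindenbaum's lemma, since
$\Cn(\won(s,\sigma))\subseteq s_\AG$ and $\bot\notin s_\AG$. Let
$\pick(s,\sigma)$ be $\draw(\sigma)$ if that is a candidate, and an arbitrarily
fixed candidate otherwise.

\begin{definition}[Canonical model]
The \textbf{canonical model} is $M=(\ST,\AC,\out,\lab)$, where
$\lab(s)=s\cap\AP$ and
\[
\out(s,\sigma)=
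\begin{cases}
\emptyset & \text{if $\sigma$ is not credible at $s$,}\\
\{\pick(s,\sigma)\} & \text{if $\sigma$ is credible at $s$ and }
  \pick(s,\sigma)\subseteq s_\AG,\\
\cand(s,\sigma) & \text{otherwise.}
\end{cases}
\]
\end{definition}

For every $\sigma$ credible at $s$, we have
\begin{equation}\label{eq:out}
\pick(s,\sigma)\in\out(s,\sigma)\subseteq\cand(s,\sigma).
\end{equation}
In particular, the joint actions available at $s$ are exactly the restrictions
of the profiles credible at $s$.

\subsection{Truth lemma}

\begin{lemma}[Truth]\label{lem:truth}
For all $\phi\in\Phi$ and $s\in\ST$, we have $M,s\Vdash\phi$ iff $\phi\in s$.
\end{lemma}

\begin{proof}
We use induction on $\phi$. The atomic and Boolean cases are immediate. For
$\phi=\can{C}\psi$, the induction hypothesis reduces the claim to the following:
\begin{equation}\label{eq:key}
\psi\in s_C\iff
\text{some $\sigma_C$ available at $s$ has only outcomes containing $\psi$.}
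\end{equation}

\textbf{Assume $\psi\in s_C$.} Let $\sigma$ be the profile in which every agent
plays $(\psi,\emptyset)$. For each coalition $D$, the set $\won(s,\sigma|_D)$ is
$s_\emptyset\cup\{\psi\}$ if $\psi\in s_D$, and $s_\emptyset$ otherwise. In
either case, $D$ secures it by Lemma~\ref{lem:secure}. So $\sigma$ is credible
and $\sigma|_C$ is available.

In any profile $\tau$ extending $\sigma|_C$, the voters for $\psi$ include $C$,
so $\psi\in\won(s,\tau)$ by \eqref{eq:basic}. By \eqref{eq:out}, every outcome
of $\sigma|_C$ therefore contains $\psi$.

\textbf{Assume $\psi\notin s_C$.} Take any available joint action of $C$ and
write it as $\sigma|_C$ with $\sigma$ credible. Since $C$ secures
$\won(s,\sigma|_C)$, we have $\psi\notin\Cn(\won(s,\sigma|_C))$. Lindenbaum's
lemma gives $t\in\ST$ with
\begin{equation}\label{eq:witness}
\won(s,\sigma|_C)\subseteq t\qquad\text{and}\qquad\psi\notin t.
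\end{equation}
We must find an outcome of $\sigma|_C$ that omits $\psi$.

Suppose $C=\AG$. Then $\out(s,\sigma)$ is either $\cand(s,\sigma)$, which
contains $t$, or a singleton $\{u\}$ with $u\subseteq s_\AG$, in which case
$\psi\notin u$.

Suppose $C\neq\AG$. Extend $\sigma|_C$ to a profile $\tau$ in which the agents
outside $C$ vote for $\bot$ and choose their tickets so that $\draw(\tau)=t$.
Since $\bot$ is never won,
\[
\won(s,\tau|_D)=\won(s,\sigma|_{C\cap D})\qquad\text{for every coalition }D.
\]
This set is secured by $C\cap D$, and hence by $D$, by \eqref{eq:basic}. So
$\tau$ is credible. Taking $D=\AG$ shows that $t\in\cand(s,\tau)$, and so
$\pick(s,\tau)=t$. By \eqref{eq:out}, $t$ is an outcome of $\sigma|_C$.
\end{proof}

\subsection{The three properties}

So far, we have not used $\mathtt{Ser}$, $\mathtt{IA}$, or $\mathtt{Det}$.

\begin{lemma}[Properties]\label{lem:properties}
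The canonical model is an $\X$-model.
\end{lemma}

\begin{proof}
Let $s\in\ST$. If some profile is credible at $s$, then the empty coalition
secures some set at $s$, so $s_\emptyset$ contains all tautologies.

\textbf{Assume $\mathsf S\in\X$.} For every $C$, we have $\can{C}\top\in s$. By
Lemma~\ref{lem:truth}, $C$ has an available joint action at $s$.

\textbf{Assume $\mathsf I\in\X$.} It suffices to show that if some profile is
credible at $s$, then all are: in that case, either no joint action is available
at $s$ or every one is. So we may assume $\top\in s_\emptyset$. Take any profile
$\sigma$ and coalition $C$.

Each member of $\won(s,\sigma|_C)\setminus s_\emptyset$ receives a vote from
$C$, so we can list these members without repetition as $\phi_1,\dots,\phi_k$,
where $k\geq0$. Let $B_i\subseteq C$ be the set of voters for $\phi_i$ in
$\sigma|_C$. The $B_i$ are pairwise disjoint and $\phi_i\in s_{B_i}$. Starting
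from $\top\in s_\emptyset$, apply $\mathtt{IA}$ $k$ times and then
\eqref{eq:basic} to get
\[
\chi:=\top\wedge\phi_1\wedge\dots\wedge\phi_k\in s_C.
\]
By Lemma~\ref{lem:secure}(b),
$\Cn(\won(s,\sigma|_C))\subseteq\Cn(s_\emptyset\cup\{\chi\})\subseteq s_C$. Thus
$\sigma$ is credible.

\textbf{Assume $\mathsf D\in\X$.} Let $\sigma$ be credible at $s$, let
$t=\pick(s,\sigma)$, and let $\psi\in t$. Since
$\neg\psi\vee\psi\in s_\emptyset$, the axiom $\mathtt{Det}$ gives
$\neg\psi\in s_\emptyset$ or $\psi\in s_\AG$. The former is impossible, because
$s_\emptyset\subseteq\won(s,\sigma)\subseteq t$. Hence $t\subseteq s_\AG$, and
$\out(s,\sigma)=\{t\}$.
\end{proof}

\subsection{Completeness}

\begin{theorem}[Soundness and strong completeness of $\MCL+\X$]\label{thm:main}
Let $\AG$ be finite and $\X\subseteq\{\mathsf S,\mathsf I,\mathsf D\}$. For all
$\Gamma\subseteq\Phi$ and $\phi\in\Phi$,
\[
\Gamma\models_\X\phi\iff\phi\in\Cn(\Gamma).
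\]
In particular, the theorems of $\MCL+\X$ are exactly the $\X$-valid formulas.
\end{theorem}

\begin{proof}
The direction from right to left follows from Fact~\ref{fact:sound}, since modus
ponens preserves truth at a state. If $\phi\notin\Cn(\Gamma)$, choose $s\in\ST$
with $\Gamma\subseteq s$ and $\phi\notin s$. By Lemma~\ref{lem:truth}, $s$
satisfies $\Gamma$ but not $\phi$ in the canonical model, which is an $\X$-model
by Lemma~\ref{lem:properties}.
\end{proof}

\paragraph{Remarks}
This completes the proof of Li and Ju's theorem. Their method assembles
countermodels from finite pieces, while the canonical model is infinite. The
following filtration argument, which is not needed for Theorem~\ref{thm:main},
recovers finite countermodels.

\begin{proposition}[Finite countermodels]
Every formula $\phi$ that is not a theorem of $\MCL+\X$ is false at some state
of an $\X$-model with finitely many states and actions.
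\end{proposition}

\begin{proof}
Let $\Sigma$ be a finite set of formulas, closed under subformulas, that
contains $\phi$, $\bot$, and every $\can{C}\top$. Choose $r:\ST\to\ST$ with
finite range $\ST'$ such that $r(t)\cap\Sigma=t\cap\Sigma$ for all $t$.

Condition \eqref{eq:witness} depends only on $s$, $\psi$, $C$, and the votes of
$C$. So finitely many witnesses $t$ suffice when $s\in\ST'$, $\psi\in\Sigma$,
and all votes are in $\Sigma$. They generate a finite subgroup $K$ of
$(\mathcal P(\Phi),\triangle)$. Put $\AC'=\Sigma\times K$. For $s\in\ST'$ and
$\psi\in\Sigma$, the proof of \eqref{eq:key} goes through with actions
restricted to $\AC'$: the actions it introduces are $(\psi,\emptyset)$ and votes
for $\bot$, whose tickets can be chosen in $K$.

Let $M'$ have states $\ST'$, actions $\AC'$, the inherited labels, and
$\out'(s,\sigma)=\{r(t)\mid t\in\out(s,\sigma)\}$. Since $t$ and $r(t)$ agree on
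$\Sigma$, \eqref{eq:key} holds in $M'$ for $\psi\in\Sigma$. Hence the truth
lemma holds in $M'$ for the formulas in $\Sigma$, and $\phi$ is false at $r(t)$
for any $t\in\ST$ omitting $\phi$.

If $\mathsf S\in\X$, then $M'$ is serial, because each $\can{C}\top$ is in
$\Sigma$. If $\mathsf I\in\X$, it is independent, because at each state either
all profiles are available or none is. If $\mathsf D\in\X$, it is deterministic,
because the image of a singleton is a singleton.
\end{proof}

\section{Further work}\label{sec:further}

The construction and Lemma~\ref{lem:truth} apply without change to any
consistent extension of $\MCL$ that is closed under modus ponens and
$\mathtt{CN}$. Wang and Dou \cite{WD26} showed that, with at least two agents,
infinitely many logics lie between $\MCL$ and $\CL$. Which of them remain valid
in their canonical model under every labeling? Each logic that does is strongly
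complete for a class of general concurrent game frames. We have answered this
question only for the eight logics above.

\end{document}
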